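# The Value of Feedback in Community Exploration: From Disjoint to Overlapping Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

In community exploration, an explorer spends $K$ visits on $m$ communities, meets one random member per visit, and wants to meet as many distinct members as possible. We ask how many members she gains by reacting to the outcomes instead of fixing her allocation in advance. We prove that the expected gain is at most $m$, whatever the budget, the population, the overlaps and the meeting probabilities. An allocation with this guarantee, up to any $\varepsilon>0$, can be computed efficiently. The previous general guarantee was a factor $1-1/e$. For overlapping uniform communities of size at least $d$, with $m$ and $K/d$ above absolute constants, we show that the largest gain is of order $\min\{m,\ K,\ K\sqrt{\ln(e+m\sqrt d/K)/d}\}$. For disjoint uniform communities we find the sharp constants: $e^{-\gamma}$ members per community, and a ratio of $8/7$.

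## 1 Introduction

Suppose that Mara runs a health campaign at ten markets. She can afford a million short conversations, each with a random shopper at a market of her choice. Many people use several markets, and some shop far more often than others. Mara knows these habits. She can keep a register of everyone she has reached and use it to choose the place of every next conversation, or she can draw up a schedule once and keep no records. How many more people does the register let her reach?

The same question arises in online advertising. Adapting a campaign to the users already reached requires tracking them across websites, while a fixed split of the budget does not. The difference in reach is what this tracking is worth.

Chen, Huang, Chen and Lui [5] introduced the model for disjoint communities with uniformly drawn members. They proved that greedy methods solve both its adaptive and its non-adaptive version. They named the gap between the two versions, overlapping communities and non-uniform probabilities as directions for further study. General results on stochastic submodular maximization bound the *ratio* of the two optima by $e/(e-1)$, and this is tight in the general model [1]. Such a bound leaves open that Mara's register is worth hundreds of thousands of people.

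We ask instead whether the *difference* has to grow with the scale of the problem at all. It does not: Mara's register is worth at most ten people in expectation. We do not need to identify the optimal adaptive policy, which is no longer greedy when communities overlap. We bound it by the solution of a random convex program in $m$ variables.

Our contributions are: (a) a bound of $m$ on the gap for arbitrary communities, with an efficient allocation algorithm; (b) a second bound in terms of collision probabilities, and a construction showing that the two bounds together are tight up to a constant factor; and (c) the exact additive and multiplicative constants in the model of [5].

## 2 Problem Definition

There are $m$ communities $C_1,\dots,C_m$ in a population $V$ of $n$ members. A visit to $C_i$ meets member $v$ with a known probability $p_{iv}$, where $\sum_v p_{iv}\le 1$. With the remaining probability it meets nobody. The outcomes of different visits are drawn independently. Communities may overlap.

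We call $C_i$ *uniform of size $d_i$* if $p_{iv}=1/d_i$ for each of its $d_i$ members. The *collision probability* of $C_i$ is $\mu_i=\sum_v p_{iv}^2$, which is $1/d_i$ in the uniform case.

The explorer makes $K\ge1$ visits, and her reward is the number of distinct members met. Write $|x|=\sum_i x_i$ for $x\in\mathbb R_+^m$. A non-adaptive *allocation* $k\in\mathbb Z_+^m$ with $|k|=K$ has expected reward
$$r_k=n-\sum_{v}\prod_{i}(1-p_{iv})^{k_i}.$$
An adaptive *policy* $\pi$ chooses each community after seeing all earlier outcomes, possibly at random. Its expected reward is $r_\pi$. We study
$$\mathrm{Gap}=r^{\rm ad}-r^{\rm na},\qquad\text{where } r^{\rm ad}=\max_\pi r_\pi,\quad r^{\rm na}=\max_k r_k .$$

## 3 Upper Bounds for Overlapping Communities

### 3.1 A Non-adaptive Exploration Algorithm

Let $a_v=(p_{1v},\dots,p_{mv})$, and define the convex function
$$U(x)=\sum_{v}e^{-a_v\cdot x}.$$
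Let $x^*$ minimize $U$ over $\{x\in\mathbb R^m_+:|x|=K\}$, and put $F=n-U(x^*)$.

> **Algorithm 1** (allocation by convex relaxation, with accuracy $\varepsilon$)
>
> 1. Find $x\ge0$ with $|x|=K$ and $U(x)\le U(x^*)+\varepsilon$.
> 2. Set $k\leftarrow0$. For every $v$, set $z_v\leftarrow1$ and $b_v\leftarrow1-a_v\cdot x/K$.
> 3. For $s=1,\dots,K$: choose $i$ minimizing $\sum_v z_v(1-p_{iv})b_v^{K-s}$, increase $k_i$ by one, and set $z_v\leftarrow z_v(1-p_{iv})$ for every $v$.

Step 1 minimizes a smooth convex function over a simplex, so the running time is polynomial in $n,m,K$ and $1/\varepsilon$. Step 3 is the method of conditional expectations.

**Lemma 1.** *Algorithm 1 returns an allocation with $r_k\ge F-\varepsilon$. In particular, $r^{\rm na}\ge F$.*

It therefore suffices to compare adaptive policies with $F$. Complete proofs of all results are in the supplementary materials.

### 3.2 Gap Analysis by the Number of Communities

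**Theorem 1.** *For every instance and every budget, $r^{\rm ad}\le F+\operatorname{rank}(p_{iv})$. Hence $\mathrm{Gap}\le m$, and Algorithm 1 earns at least $r^{\rm ad}-m-\varepsilon$.*

**Proof sketch.** We run the exploration in continuous time. Each member has an exponential threshold $\xi_v$ and is met when her exposure $a_v\cdot x$ reaches it, where $x_i$ is the time spent in $C_i$. By memorylessness, the unused part of an unmet member's threshold has mean one. So the expected number of unmet members equals the expected value of the *convex* function $\sum_v(\xi_v-a_v\cdot x)^+$ at the final $x$.

We then put a price on time and let an explorer who knows all thresholds minimize this function plus the cost of time. A leave-one-out argument shows that she can profit only from members whose exposure equals their threshold exactly. The vectors $a_v$ of these members are almost surely linearly independent.

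**Remarks.** The bound improves on the factor $1-1/e$ as soon as $r^{\rm ad}>em$. The relaxation also keeps that factor in all cases. Indeed, a policy with expected visit counts $x$ meets $v$ with probability at most $\min\{1,a_v\cdot x\}\le(1-e^{-a_v\cdot x})/(1-1/e)$, so $F\ge(1-1/e)r^{\rm ad}$.

The adaptive greedy policy, which maximizes the probability of meeting a new member at each step, has no such additive guarantee even for $m=2$. Let $C_1$ be uniform of even size $N$, and let $K=6N$. Let $C_2$ return a uniform member of $C_1$ with probability $1/2$, one of $K^2$ other members uniformly with probability $1/4$, and nobody otherwise. Greedy gives its first $N/2$ visits to $C_1$, so it earns at most $N+K/4-N/8$. Visiting only $C_2$ earns at least $N(1-e^{-3})+K/4-1$, which is larger by at least $K/80-1$.

### 3.3 Gap Analysis by the Collision Probability

Theorem 1 says nothing when $m\ge K$. If collisions are rare, feedback has little value even for much larger $m$.

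**Theorem 2.** *Let $\mu>0$ satisfy $\mu_i\le\mu$ for all $i$. Then*
$$\mathrm{Gap}\le r^{\rm ad}-F\le 5K\sqrt{\mu\,\ln\Big(e+\frac{m}{K\sqrt\mu}\Big)} .$$

**Proof sketch.** We replace $u^+$ by a smooth function and round the final vector of times randomly to a lattice. The cost of rounding is controlled by $\mu$. An exponential moment inequality bounds the advantage of the rounded vector by twice its description length.

## 4 Tightness and Exact Constants

### 4.1 Overlapping Uniform Communities

Define
$$\Gamma(m,K,d)=\min\Bigg\{m,\ K,\ K\sqrt{\frac{\ln(e+m\sqrt d/K)}{d}}\Bigg\}.$$

**Theorem 3.** *Let $m\ge16$, $d\ge1$ and $K\ge2^{12}d$ be integers. Over all instances with $m$ uniform communities of size at least $d$ and budget $K$,*
$$2^{-18}\,\Gamma(m,K,d)\le\sup\mathrm{Gap}\le5\,\Gamma(m,K,d).$$
*The lower bound is achieved by a policy that looks at the feedback only once.*

Thus the worst-case value of feedback grows linearly in $m$ until $m$ is about $K/\sqrt d$. It then grows like the square root of a logarithm until it reaches order $K$. The construction takes its communities from the rows of a Hadamard matrix, so that the explorer can exploit many orthogonal fluctuations of the unmet set at once.

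### 4.2 Disjoint Uniform Communities

Let $\gamma$ be Euler's constant, so that $e^{-\gamma}=0.5614\ldots$.

**Theorem 4.** *If the communities are disjoint and uniform, then for all sizes and budgets*
$$\mathrm{Gap}\le e^{-\gamma}m\qquad\text{and}\qquad r^{\rm ad}\le\tfrac87\,r^{\rm na}.$$
*Neither constant can be lowered.*

The additive constant is approached by many large communities, and the ratio by many communities of size two.

## 5 Related Work

Asadpour and Nazerzadeh [1] proved that the adaptivity gap of stochastic monotone submodular maximization under a matroid constraint is $e/(e-1)$. Their tight example is an instance of our model, with $m$ singleton communities that rarely return their member. Its additive gap is about $m/e$, so it already shows that linear dependence on $m$ is unavoidable in Theorem 1. Golovin and Krause [9] proved the factor $1-1/e$ for adaptive greedy policies under adaptive submodularity. Liu et al. [10] obtained the same factor, relative to the best allocation, for stationary random walks on overlapping networks.

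Bubeck, Ernst and Garivier [3] showed that the greedy oracle is optimal for disjoint supports and can be suboptimal otherwise. They also compared oracle strategies to first order, for disjoint uniform experts whose supports grow to infinity. Chen et al. [5] observed in simulations that the gap first rises and then falls with the budget. We know of no earlier bound on it that is independent of the budget and the population.

Our proofs borrow several ideas. Exponential thresholds appear in Sellke's construction for epidemics [13] and in matching with stochastic rewards [11]. Bounding a policy by a clairvoyant with a modified objective is an information relaxation [2]. Combining leave-one-out with a count of tight constraints is familiar from random convex programs [4, 8]. The proof of Theorem 2 uses Maurey's sparsification [12] and an inequality of the type called a central condition in [7]. The two regimes of $\Gamma$ parallel Tsybakov's rates for convex aggregation [14].

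## 6 Future Work

We have shown that feedback is worth at most one member per community, and we have determined its worst-case order for uniform communities in the range of Theorem 3. We have not determined the best constant in the general bound $\mathrm{Gap}\le cm$. It lies in $[e^{-\gamma},1]$, and we know of no example exceeding $e^{-\gamma}$. Theorem 3 also leaves open budgets much smaller than the community sizes. Finally, it would be interesting to know whether additive bounds survive when visits are steps of random walks, as in [10].

# Supplementary Materials

## A Basics of the Relaxation

### A.1 Rounding

**Proof of Lemma 1.** Consider the potential $\sum_v z_vb_v^{K-s}$ after $s$ iterations. Initially it is $\sum_v(1-a_v\cdot x/K)^K\le U(x)$, and at the end it is $n-r_k$. Since $\sum_i(x_i/K)(1-p_{iv})=b_v$, the potential before an iteration is a weighted average of its $m$ possible next values. The algorithm takes the smallest of them, so the potential never increases. ∎

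### A.2 The price of a visit

Let $\lambda=\max_i\sum_vp_{iv}e^{-a_v\cdot x^*}\ge0$. Every $i$ with $x_i^*>0$ attains this maximum, since otherwise moving mass away from $i$ would decrease $U$. Hence, for all $x\in\mathbb R_+^m$,
$$\sum_v e^{-a_v\cdot x^*}\,a_v\cdot(x-x^*)\le\lambda(|x|-K).\tag{1}$$
By convexity of $U$, it follows that
$$U(x)+\lambda|x|\ge U(x^*)+\lambda K\qquad\text{for all }x\in\mathbb R^m_+.\tag{2}$$

### A.3 Threshold representation of a policy

Call a continuous function $w:\mathbb R\to\mathbb R_+$ *admissible* if it vanishes on $(-\infty,0]$ and $\int_0^\infty w(u)e^{-u}\,du=1$. Given independent $\mathrm{Exp}(1)$ variables $(\xi_v)_{v\in V}$, put
$$Z(x)=\sum_v w(\xi_v-a_v\cdot x)+\lambda|x| .$$
For fixed $x\ge0$ we have $\mathbb E Z(x)=U(x)+\lambda|x|$.

**Lemma 2.** *For every policy $\pi$, one can define the thresholds $\xi_v$ jointly with a random vector $X\in\mathbb R_+^m$ so that $\mathbb E|X|=K$, $\mathbb E|X|^2<\infty$, and for every admissible $w$,*
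$$r_\pi-F=\mathbb E Z(x^*)-\mathbb E Z(X).\tag{3}$$

**Proof.** We simulate $\pi$, maintaining a vector $X$ and the set $S$ of unmet members. Initially $X=0$ and $S=V$. Let $R_v=\xi_v-a_v\cdot X$. The history consists of the choices, outcomes and durations of all visits so far. We maintain the following invariant: $R_v\le0$ for $v\notin S$, and given the history, $(R_v)_{v\in S}$ are independent $\mathrm{Exp}(1)$ variables.

Suppose that $\pi$ chooses $C_i$. Put $p_{i0}=1-\sum_{v\in S}p_{iv}$ and draw a fresh $R_0\sim\mathrm{Exp}(1)$. The duration of the visit is
$$T=\min_{v\in S\cup\{0\}}R_v/p_{iv},$$
where division by zero gives $\infty$. Increase $X_i$ by $T$. If the minimum is attained at $v\in S$, the visit meets $v$, who leaves $S$. Otherwise, draw the outcome from the distribution of $C_i$ conditioned on not meeting a member of $S$.

The competing exponential clocks have rates summing to one. So, given the history, $T\sim\mathrm{Exp}(1)$ and the outcome has the correct law. By memorylessness, given also $T$ and the outcome, the remaining variables $R_v-p_{iv}T$ are independent $\mathrm{Exp}(1)$. The invariant is preserved.

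After $K$ visits, $|X|$ is a sum of $K$ variables with law $\mathrm{Exp}(1)$. The invariant gives
$$\mathbb E\sum_v w(R_v)=\mathbb E|S|=n-r_\pi.$$
Thus $\mathbb EZ(X)=n-r_\pi+\lambda K$, while $\mathbb EZ(x^*)=n-F+\lambda K$. ∎

## B Analysis of the Upper Bounds

### B.1 Bound by the number of communities

**Proof of Theorem 1.** Take the admissible function $w(u)=u^+$. Fix $\delta>0$, and let $\hat x$ be the unique minimizer of the strongly convex function $Z(x)+\delta\|x\|_2^2$ over $\mathbb R^m_+$. It depends continuously on the thresholds. Call $v$ *tight* if $\xi_v=a_v\cdot\hat x$.

For each set $I\subseteq V$ whose vectors $(a_v)_{v\in I}$ are linearly dependent, fix a nontrivial relation $\sum_{v\in I}c_va_v=0$. If all members of $I$ are tight, then $\sum_{v\in I}c_v\xi_v=0$, which has probability zero. There are finitely many such sets. So almost surely the number of tight members is at most $\operatorname{rank}(p_{iv})$.

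Summing Lemma 3 below over $v$ therefore gives
$$\mathbb E\,U(\hat x)\le\mathbb E\sum_v(\xi_v-a_v\cdot\hat x)^++\operatorname{rank}(p_{iv}).$$
Let $X$ be the vector of Lemma 2. By the minimality of $\hat x$ and by (2),
$$\begin{aligned}
\mathbb EZ(X)+\delta\,\mathbb E\|X\|_2^2&\ge\mathbb EZ(\hat x)\\
&\ge\mathbb E\big[U(\hat x)+\lambda|\hat x|\big]-\operatorname{rank}(p_{iv})\\
&\ge\mathbb EZ(x^*)-\operatorname{rank}(p_{iv}).
\end{aligned}$$
Let $\delta\to0$ and apply (3). The remaining claims follow from Lemma 1. ∎

**Lemma 3.** *For every member $v$,*
$$\mathbb E\,e^{-a_v\cdot\hat x}\le\mathbb E(\xi_v-a_v\cdot\hat x)^++\Pr(v\text{ is tight}).$$

**Proof.** Condition on all thresholds except $\xi_v$. Let $f_0(x)$ be the objective $Z(x)+\delta\|x\|_2^2$ without the term of $v$, and let $f_1(x)=f_0(x)+\xi_v-a_v\cdot x$. The full objective is $\max\{f_0,f_1\}$.

Let $x^0$ and $x^1$ be the minimizers of $f_0$ and $f_1$ on $\mathbb R_+^m$. Neither depends on $\xi_v$. Put $y_j=a_v\cdot x^j$ and $y=a_v\cdot\hat x$. Adding $f_0(x^0)\le f_0(x^1)$ and $f_1(x^1)\le f_1(x^0)$ gives $0\le y_0\le y_1$. There are three cases.

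- If $\xi_v<y_0$, then $f_1(x^0)<f_0(x^0)$. So $x^0$ minimizes $\max\{f_0,f_1\}$, and $y=y_0$.
- If $\xi_v>y_1$, then $f_0(x^1)<f_1(x^1)$. So $x^1$ minimizes $\max\{f_0,f_1\}$, and $y=y_1$.
- If $y_0\le\xi_v\le y_1$, then $y=\xi_v$. Indeed, if $y>\xi_v$, the objective equals $f_0$ near $\hat x$. Convexity then forces $\hat x=x^0$, so $y_0>\xi_v$, a contradiction. Likewise, $y<\xi_v$ would force $y_1<\xi_v$.

Under the conditioning, we obtain
$$\mathbb E(\xi_v-y)^+=e^{-y_1},\qquad \Pr(\xi_v=y)=e^{-y_0}-e^{-y_1},\qquad e^{-y}\le e^{-y_0}.$$
This proves the inequality conditionally, and averaging finishes the proof. ∎

### B.2 Bound by the collision probability

In this part, let $w(u)=2(u-1+e^{-u})$ for $u>0$, and $w(u)=0$ otherwise. This function is admissible. Its derivative takes values in $[0,2]$, is $2$-Lipschitz, and satisfies $\int_0^\infty w'(u)e^{-u}\,du=1$.

**Proof of Theorem 2.** Fix a real $s>0$, and let $X$ be the vector of Lemma 2. Given $X$ and the thresholds, draw independent $N_i\sim\mathrm{Poisson}(sX_i/K)$ and set $Y=KN/s$. The conditional mean of $Y$ is $X$. Since $w(u+t)\le w(u)+w'(u)t+t^2$,
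$$\mathbb EZ(Y)-\mathbb EZ(X)\le\mathbb E\sum_v\big(a_v\cdot(Y-X)\big)^2=\frac Ks\sum_i\mu_i\,\mathbb EX_i\le\frac{K^2\mu}{s}.\tag{4}$$

Let $\theta=s/(s+m)$, and define the probability distribution $Q(j)=(1-\theta)^m\theta^{|j|}$ on $\mathbb Z_+^m$. Pointwise,
$$\frac{Z(x^*)-Z(Y)}2+\ln Q(N)\le\ln\sum_{j\in\mathbb Z_+^m}Q(j)\,e^{(Z(x^*)-Z(Kj/s))/2}.$$
By Jensen's inequality and Lemma 4 below, the right side has expectation at most zero. As $\mathbb E|N|=s$,
$$\frac{\mathbb EZ(x^*)-\mathbb EZ(Y)}2\le m\ln\Big(1+\frac sm\Big)+s\ln\Big(1+\frac ms\Big)\le s+s\ln\Big(1+\frac ms\Big).$$
Combining this with (3) and (4) gives
$$r_\pi-F\le\frac{K^2\mu}s+2s\Big(1+\ln\Big(1+\frac ms\Big)\Big).$$

Put $L=\ln(e+m/(K\sqrt\mu))\ge1$ and choose $s=K\sqrt{\mu/L}$. Then $1+m/s\le\sqrt L\,e^L$, so
$$1+\ln(1+m/s)\le 1+L+\tfrac{L-1}2\le2L.$$
The two terms of the bound are at most $K\sqrt{\mu L}$ and $4K\sqrt{\mu L}$. ∎

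**Lemma 4.** *For every fixed $x\in\mathbb R_+^m$, we have $\mathbb E\,e^{(Z(x^*)-Z(x))/2}\le1$.*

**Proof.** Let $\xi\sim\mathrm{Exp}(1)$, fix $a\ge0$, and for $b\ge0$ put $g(b)=\mathbb E\,e^{(w(\xi-a)-w(\xi-b))/2}$. Then $g(a)=1$, and by dominated convergence,
$$g'(b)=\tfrac12\,\mathbb E\big[w'(\xi-b)\,e^{(w(\xi-a)-w(\xi-b))/2}\big].$$
Since $w$ is $2$-Lipschitz, the exponential is at most $e^{b-a}$ when $b\ge a$, and at least $e^{b-a}$ when $b\le a$. Also $\mathbb E\,w'(\xi-b)=e^{-b}$. So $g'(b)\le e^{-a}/2$ for $b\ge a$, and $g'(b)\ge e^{-a}/2$ for $b\le a$. In both cases,
$$g(b)\le1+\tfrac12e^{-a}(b-a)\le\exp\big(\tfrac12e^{-a}(b-a)\big).$$

Apply this with $a=a_v\cdot x^*$ and $b=a_v\cdot x$. By independence of the thresholds,
$$\mathbb E\,e^{(Z(x^*)-Z(x))/2}\le\exp\Big(\tfrac12\sum_ve^{-a_v\cdot x^*}a_v\cdot(x-x^*)-\tfrac\lambda2(|x|-K)\Big).$$
The right side is at most one by (1). ∎

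## C Analysis of the Lower Bound

### C.1 Construction

**Lemma 5.** *Let $t\ge2^{10}$ be a power of $4$, and let $h\ge1$ and $1\le s\le\sqrt t$ be integers. Put $D=th$, assume $K\ge D$, and let $B=\lfloor K/D\rfloor$. There is an instance with $B(2+s2^h)$ uniform communities of size $D$ for which $\mathrm{Gap}\ge2^{-10}Bsh$.*

**Proof.** Let $W$ be a $t\times t$ Hadamard matrix, that is, a $\pm1$ matrix with orthogonal rows. It exists because $t$ is a power of two.

The population consists of $B$ disjoint blocks. The members of a block are the triples $(b,u,\eta)\in[h]\times[t]\times\{\pm1\}$. The two members $(b,u,\pm1)$ form a *pair*. Each block has the following communities, all of size $D$:

- two *base* communities, given by $u\le t/2$ and by $u>t/2$;
- for each $j\in[s]$ and $\sigma\in\{\pm1\}^h$, the community $C(j,\sigma)=\{(b,u,\sigma_bW_{ju}):b\in[h],\,u\in[t]\}$.

*The optimal allocation.* Let $q=1-1/D$. An allocation leaves $\sum_vq^{e_v}$ members unmet in expectation, where $e_v$ counts the visits to communities containing $v$. The integers $e_v$ sum to $KD$. By convexity, an allocation is optimal if they differ by at most one.

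The base communities partition the population. So it is optimal to spread the budget over them as evenly as possible, and we call this the base allocation. Since $BD\le K<2BD$ and $D$ is even, it gives each base community between $D/2$ and $D$ visits.

*The policy.* Let $c=h\sqrt t/32$, which is an integer, and let $\ell=cs\le D/32$. In phase one, follow the base allocation but withhold $\ell$ visits from each base community. Now fix a block. Let $z_v$ indicate that $v$ is unmet after phase one, and put
$$S_{bj}=\sum_{u=1}^tW_{ju}\big(z_{(b,u,1)}-z_{(b,u,-1)}\big).$$
Choose signs $\sigma^j_b$ with $\sigma_b^jS_{bj}=|S_{bj}|$. In phase two, visit $C(j,\sigma^j)$ exactly $2c$ times for each $j\in[s]$. This uses the $2\ell$ visits withheld from the block.

*Size of the fluctuations.* The members of a pair share a base community, which phase one visits $k\in[D/4,D]$ times. With $y=q^k\in[1/4,e^{-1/4}]$, the probability that exactly one of them is unmet is
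$$2\big(q^k-(1-2/D)^k\big)\ge2y(1-y)\ge\tfrac13.$$

Fix $b$, and let $J\le t$ count the pairs $(b,u,\pm1)$ with exactly one unmet member. The law of $z$ is invariant under swapping the members of any pair. So, given which pairs are counted by $J$, the variable $S_{bj}$ is a sum of $J$ independent uniform signs. Its second moment is $J$ and its fourth moment is at most $3J^2$. By Hölder's inequality, its absolute first moment is at least $\sqrt{J/3}\ge J/\sqrt{3t}$. Since $\mathbb EJ\ge t/3$,
$$\mathbb E|S_{bj}|\ge\sqrt t/6.\tag{5}$$

*The gain.* In phase two, member $v=(b,u,\eta)$ belongs to the visited community $\ell+g_v$ times, where
$$g_v=c\,\eta\sum_{j=1}^s\sigma_b^jW_{ju}.$$
We have $|g_v|\le\ell$. The choice of signs and the orthogonality of the rows give, with sums over the block,
$$\sum_vz_vg_v=c\sum_{b,j}|S_{bj}|,\qquad\sum_vg_v^2=2c^2sD.$$

Let $\beta=-\ln q\in[1/D,2/D]$, so that $|\beta g_v|\le1$. Given phase one, the expected advantage in this block over completing the base allocation is
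$$q^\ell\sum_vz_v\big(1-e^{-\beta g_v}\big)\ge q^\ell\beta\Big(\sum_vz_vg_v-\beta\sum_vg_v^2\Big).$$
Here we used $e^{-x}\le1-x+x^2$ for $|x|\le1$. By (5) and $q^\ell\ge1-\ell/D\ge3/4$, the expectation is at least
$$q^\ell\beta\,cs\Big(\frac{h\sqrt t}6-4c\Big)\ge\frac3{4D}\cdot\frac{sh\sqrt t}{32}\cdot\frac{h\sqrt t}{24}=2^{-10}sh.$$
Summing over the blocks proves the lemma. ∎

### C.2 Choice of parameters

**Proof of Theorem 3.** The upper bound follows from Theorem 1, Theorem 2 with $\mu=1/d$, and $\mathrm{Gap}\le K$.

For the lower bound, duplicating a community changes neither optimum. So it suffices to apply Lemma 5 with $d\le D\le K$, at most $m$ communities, and $Bsh\ge2^{-8}\Gamma$. Put $\rho=m\sqrt d/K$ and $L=\ln(e+\rho)$. We use $B\ge K/(2D)$ throughout.

*Case $\rho\le4$.* Here $L<2$, so $\Gamma\le2\min\{m,K/\sqrt d\}$. Let $M=\max\{d,\,2^{10},\,4K/m\}$. The assumptions give $M\le K/4$. Take $h=1$, and let $t$ be the power of $4$ in $[M,4M)$. Then $d\le D\le K$ and $B\le m/4$.

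Take $s=\min\{\sqrt t,\lfloor m/(4B)\rfloor\}\ge1$. There are $B(2+2s)\le4Bs\le m$ communities. Using $\sqrt{Km}\ge\min\{K,m\}$, we get
$$Bs\ge\min\Big\{\frac K{4\sqrt M},\frac m8\Big\}=\min\Big\{\frac K{4\sqrt d},\frac K{128},\frac{\sqrt{Km}}8,\frac m8\Big\}\ge2^{-7}\min\Big\{m,\frac K{\sqrt d}\Big\}\ge 2^{-8}\Gamma.$$

*Case $\rho>4$.* Let $f=\lfloor\log_2\rho\rfloor\ge2$ and $h=\min\{f-1,d\}$. Since $L\le(f+2)\ln2\le3(f-1)$, we have $h\ge\min\{L/3,d\}$. Let $t$ be the power of $4$ in $[2^{10}d/h,\,2^{12}d/h)$, and take $s=\sqrt t$. Then $t\ge2^{10}$ and $d\le D\le K$.

The number of communities is at most
$$Bs\,2^{h+1}\le\frac{K\rho}{h\sqrt t}\le\frac{K\rho}{\sqrt d}=m.$$
Finally,
$$Bsh\ge \frac{K}{2\sqrt t}\ge2^{-7}K\sqrt{h/d}\ge2^{-8}\Gamma.\qquad∎$$

## D Analysis for Disjoint Uniform Communities

Let $H_j=\sum_{l=1}^j1/l$, with $H_0=0$. In a community of size $d$, the expected number of visits needed to meet $j$ members is
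$$\tau_j=\sum_{l=0}^{j-1}\frac d{d-l}=d\,(H_d-H_{d-j}),\qquad0\le j\le d.$$
Let $\alpha_d$ be the piecewise linear function through the points $(\tau_j,j)$, continued by the constant $d$ after $\tau_d$. Let $\nu_d$ be the piecewise linear function with $\nu_d(k)=d(1-(1-1/d)^k)$ at integers $k\ge0$. Both functions are concave and nondecreasing.

**Proof of Theorem 4.** Fix a policy. Let $x_i$ be its expected number of visits to $C_i$, and let $c_i$ be the number of distinct members it meets there. Each visit to $C_i$ increases $\tau_{c_i}$ (defined with $d=d_i$) by one in conditional expectation, or by zero once $C_i$ is exhausted. So $\mathbb E\tau_{c_i}\le x_i$. Since $c_i=\alpha_{d_i}(\tau_{c_i})$, Jensen's inequality gives
$$r_\pi\le\sum_i\alpha_{d_i}(x_i).$$

Draw $\Theta$ uniformly from $[0,1)$ and put
$$k_i=\lfloor x_1+\dots+x_i+\Theta\rfloor-\lfloor x_1+\dots+x_{i-1}+\Theta\rfloor.$$
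Then $|k|=K$, $k_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ and $\mathbb Ek_i=x_i$. Hence
$$r^{\rm na}\ge\mathbb E\,r_k=\sum_i\nu_{d_i}(x_i).$$
Both upper bounds now follow from Lemma 6 below.

For sharpness, take $m$ communities of size $d$ and $K=m\tau_d$, and let $m\to\infty$ along values for which $K$ is an integer. Consider the policy that exhausts the communities one after another. By the law of large numbers it earns $(d-o(1))m$. By concavity, $r^{\rm na}\le m\,\nu_d(\tau_d)$.

For $d=2$ we have $\tau_2=3$ and $\nu_2(3)=7/4$, so the ratio tends to $8/7$. For general $d\ge2$, convexity of $x\mapsto(1-1/d)^x$ gives
$$\liminf_{m\to\infty}\frac{\mathrm{Gap}}m\ge d-\nu_d(\tau_d)\ge d\,(1-1/d)^{dH_d}.$$
The right side tends to $e^{-\gamma}$ as $d\to\infty$. ∎

**Lemma 6.** *For all $d\ge1$ and $x\ge0$, we have $\alpha_d(x)\le\nu_d(x)+e^{-\gamma}$ and $\alpha_d(x)\le\frac87\nu_d(x)$.*

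**Proof.** The function $\alpha_d$ is affine between its breakpoints and constant after the last one, while $\nu_d$ is concave and nondecreasing. So it suffices to show that $\Delta_j=j-\nu_d(\tau_j)$ is at most $\min\{e^{-\gamma},j/8\}$ for $0\le j\le d$.

We use DeTemple's inequality [6]: for integers $u\ge1$,
$$0<H_u-\gamma-\ln\big(u+\tfrac12\big)<\frac1{24u^2}.$$
It gives $e^{H_d-\gamma}>d+\frac12$. We also have $e^{H_u-\gamma}\le u+e^{-\gamma}$ for all $u\ge0$. This is an equality for $u=0$, and for $u=1$ it holds because $e^{1-\gamma}<1.53$. For $u\ge2$, DeTemple's inequality and $e^z-1\le z/(1-z)$ for $0\le z<1$ give
$$e^{H_u-\gamma}-u\le\frac12+\frac{u+1/2}{24u^2-1}<0.53.$$

Jensen's inequality for a Poisson variable of mean $x$ gives $\nu_d(x)\ge d(1-e^{-x/d})$. With $u=d-j$, we obtain
$$\Delta_j\le d\,e^{H_u-H_d}-u\le\frac{e^{-\gamma}d-u/2}{d+1/2}<e^{-\gamma}.$$
This is the additive bound. Since $2e^{-\gamma}-1<1/8$, the same display yields
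$$\Delta_j\le\frac{j+d/8}{2d+1},\tag{6}$$
whose right side decreases in $d$ when $j\ge1$. It remains to check that $\Delta_j\le j/8$.

- For $j\le1$, we have $\Delta_j=0$.
- For $j=2$, we have $\tau_2=2+1/(d-1)$ and $\nu_d(\tau_2)=2-1/d^2$. So $\Delta_2\le1/4$.
- For $j=3$ and $d=3$, we have $\tau_3=11/2$ and $\Delta_3=80/243<3/8$.
- For $j=3$ and $d=4$, we have $\tau_3>4$, so $\Delta_3\le3-\nu_4(4)=17/64<3/8$.
- For $j=3$ and $d\ge5$, (6) gives $\Delta_3\le29/88<3/8$.
- For $j\ge4$, (6) and $d\ge j$ give $\Delta_j\le\frac{9j}{8(2j+1)}\le\frac j8$. ∎
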